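# Essential Sparsity and Covariance Estimation in Partially Observed Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential sparsity of a precision matrix counts its strong edges and discounts its weak ones. It governs the risk of estimators based on nodewise regression and thresholding. We ask how much of it survives when some variables are not observed. Suppose that the full model has essential sparsity $S$ and condition number $\kappa$, with arbitrary degrees and arbitrarily many hidden variables. We show that for large $S$ the worst-case ideal thresholding risk of the marginal is, up to logarithmic factors,

$$S\exp\big(-\sqrt{8\gamma\log n}\,\big),\qquad \gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Polynomial-time estimators attain this rate in squared Frobenius norm and in Kullback–Leibler divergence. In Frobenius norm, neither a refit on a nodewise Lasso graph nor an estimator of low coordinate degree improves on it beyond logarithmic factors. In contrast, exhaustive search attains $S\log(p)/n$, as if nothing were hidden.

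## 1. Introduction

Sparse graphical models make covariance estimation possible when the dimension $p$ is much larger than the sample size $n$. Most analyses measure sparsity by the number of edges or by the maximum degree (Meinshausen and Bühlmann, 2006; Rothman et al., 2008). Zhou, Rütimann, Xu and Bühlmann (2011) use instead the *essential sparsity*, in which an edge below the noise level counts in proportion to its squared weight. Their estimator, Gelato, selects a graph by thresholded nodewise Lasso regressions and refits by maximum likelihood. Its squared Frobenius error is bounded by the essential sparsity times $\log(p)/n$, up to constants.

Two of their experiments suggest a question. One keeps 100 of 7129 genes, so the fitted distribution is a marginal of a much larger one. In the other the covariance matrix is sparse and its inverse is dense, and yet the method performs well. Marginalization and inversion both destroy exact sparsity, but the entries they create tend to be small. *Is essential sparsity preserved by these operations?*

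We answer this question and derive the consequences for estimation.

(i) We determine, up to logarithmic factors, how much marginalization or inversion can inflate essential sparsity. The factor is $n\exp(-\sqrt{8\gamma\log n})$, and the constant $8\gamma$ is exact.

(ii) We deduce that nodewise regression and covariance thresholding have vanishing loss per edge for every marginal of a well-conditioned sparse model, as soon as $n/\log p\to\infty$. No condition is placed on the number or arrangement of the hidden variables.

(iii) We show that an exhaustive search retains the rate $S\log(p)/n$ of the fully observed problem.

(iv) We prove lower bounds matching (ii) for Gelato, with any tuning, and for all estimators of low coordinate degree. The latter class contains the low-degree polynomials, a standard proxy for efficient algorithms.

Thus a loss of $\eta$ per edge is attainable from $O(\eta^{-1}\log p)$ observations, whereas low-degree estimators can require $\exp\{(1-o(1))\log^2(1/\eta)/(8\gamma)\}$ observations. This super-polynomial gap occurs for every $\kappa>1$. Section 3.1 compares it with the known quadratic gaps.

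**Notation.** We write $\|A\|_F$ and $\|A\|_2$ for the Frobenius and operator norms, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and $\|A\|_0$ for the number of non-zero entries. For an index set $U$, let $I_U$ be the coordinate projection and $A_U=I_UAI_U$. Let $A_U^+$ be the inverse of the principal submatrix on $U$, padded with zeros. Constants $c,C,C_0,\ldots$ are positive and depend only on $\kappa$, and on $\delta$ where it appears.

## 2. The model and the method

Let $Y\sim\mathcal N_N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. The coordinates in $O=\{1,\ldots,p\}$ are observed, and those in $H=\{p+1,\ldots,N\}$ are hidden. The observed vector has covariance and precision matrices

$$\Sigma_0=\Sigma_{OO},\qquad \Theta_0=\Sigma_0^{-1}=\Theta_{OO}-\Theta_{OH}\Theta_{HH}^{-1}\Theta_{HO}.$$

The data matrix $X$ has $n$ independent $\mathcal N_p(0,\Sigma_0)$ rows. Its columns are $X_1,\ldots,X_p$, and $\hat S_n=X^TX/n$.

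For a square matrix $A$, define the *ideal risk* and the *essential sparsity* by

$$R_\lambda(A)=\sum_{i\ne j}\min(A_{ij}^2,\lambda^2),\qquad S_\lambda(A)=R_\lambda(A)/\lambda^2 .$$

Except in Theorem 1, we take $\lambda=\sqrt{2\log(p)/n}$. Up to constants, $S_\lambda(\Theta_0)$ is the quantity $S_{0,n}$ of Zhou et al. (2011) without their rounding of each row to an integer. It is at most twice the number of edges.

Fix $\kappa>1$ and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\log(1/q),\qquad \psi(t)=\exp\big(-\sqrt{8\gamma\log t}\,\big).$$

Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[1/\kappa,\kappa]$. This is the Frobenius projection onto a convex set.

### 2.1 The estimation procedures

Set $\mu=d_0\lambda$, where $d_0$ is a sufficiently large constant.

**Nodewise regressions and thresholding.** For each $i$, let

$$\hat\beta^i\in\arg\min_{\beta\in\mathbb R^p,\ \beta_i=0}\ \frac1{2n}\|X_i-X\beta\|_2^2+\mu\|\beta\|_1 .$$

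Obtain $\tilde\beta^i$ by deleting the coefficients of absolute value at most $\mu$. The edge set $\hat E_n$ follows the OR rule: $i$ and $j$ are joined if $\tilde\beta^i_j\neq0$ or $\tilde\beta^j_i\ne0$. This is the first stage of Gelato.

We replace the likelihood refit by a direct step. Let $\hat v_i$ be $1-e_i^T\hat S_n\hat\beta^i$ clipped to $[1/\kappa,1]$, and let $\check\Theta$ have $i$th column $(e_i-\tilde\beta^i)/\hat v_i$. Put

$$\hat\Theta_n=\Pi\big((\check\Theta+\check\Theta^T)/2\big),\qquad \hat\Sigma_n=\hat\Theta_n^{-1}.$$

**Covariance thresholding.** Following Bickel and Levina (2008), let $\hat\Sigma^{\rm thr}$ have unit diagonal. Its off-diagonal entry $(i,j)$ is zero if $|\hat S_{n,ij}|\le\mu$, and is otherwise $\hat S_{n,ij}$ clipped to $[-1,1]$.

**Exhaustive search.** Given $S\geq1$, consider all symmetric matrices $M$ of order $p+\lfloor S\rfloor$ with $\|M\|_0\le 2S$ and entries in $\lambda\mathbb Z\cap[-\kappa,\kappa]$. Let $\mathcal C$ be the set of the corresponding matrices $(\Pi(I+M)^{-1})_{OO}$. Let $\hat\Sigma^{\rm ex}$ be an element of $\mathcal C$ nearest to $\hat S_n$ in Frobenius norm.

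**Local estimators.** A statistic is *$k$-local* if it is a finite sum of measurable functions of at most polynomial growth, each depending on at most $k$ columns of $X$. A matrix estimator is $k$-local if each entry is. This is the coordinate degree of Hopkins (2018) and Kunisky (2024), with whole columns as coordinates. Every polynomial of degree at most $k$ in the data is $k$-local, and $\hat\Sigma^{\rm thr}$ is 2-local.

## 3. Theoretical results

We use the following assumptions.

- **(A0)** $\Sigma$ has unit diagonal and condition number at most $\kappa$.
- **(A1)** The full precision matrix satisfies $S_\lambda(\Theta)\le S$, where $S\ge1$.
- **(A2)** $p\ge n\ge C_0\log p$, with $p\geq 2$ and $C_0$ sufficiently large.

Let $\mathcal F(S)$ be the set of $p\times p$ matrices $\Sigma_0$ that arise under (A0) and (A1), for any $N\ge p$. Under (A0), the spectra of $\Sigma$ and $\Theta$ each lie in an interval $[a,\kappa a]$ with $1/\kappa\le a\le1$.

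Our main result is deterministic.

**Theorem 1.** *Let $0<\lambda\le1/2$ and $L=\log(\lambda^{-2})$. Let $A$ be symmetric, of any order, with spectrum in $[a,\kappa a]$ for some $a\in[1/\kappa,1]$. If $F$ is $A^{-1}$ or the Schur complement of a principal submatrix of $A$, then*

$$R_\lambda(F)\le C\,S_\lambda(A)\,\min\Big\{L\,\psi(\lambda^{-2}),\ \lambda^2\big(1+S_\lambda(A)\big)\Big\}.\tag{1}$$

*Conversely, for each such $\lambda$ there is a model satisfying (A0) for which*

$$\min\{R_\lambda(\Theta^{-1}),R_\lambda(\Theta_0)\}\ \ge\ R_\lambda(\Sigma_0)\ \ge\ c\,S_\lambda(\Theta)\,L^{-1/2}\psi(\lambda^{-2})>0.\tag{2}$$

Preservation of essential sparsity would mean a bound $C\lambda^2S_\lambda(A)$ in (1). A simple rank argument gives $CS_\lambda(A)$. The true factor $\psi(\lambda^{-2})$ tends to zero, but more slowly than every power of $\lambda$.

For estimation, write

$$\ell(\hat\Sigma)=\|\hat\Sigma-\Sigma_0\|_F^2+\|\hat\Sigma^{-1}-\Theta_0\|_F^2+D_{\rm KL}(\Sigma_0\|\hat\Sigma),$$

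where the last term is the divergence between the centered Gaussian laws.

**Theorem 2.** *Assume (A0) and (A2). With probability at least $1-p^{-3}$,*

$$|\hat E_n|\le CS_\lambda(\Theta_0)\qquad\text{and}\qquad \ell(\hat\Sigma_n)\le CR_\lambda(\Theta_0).$$

*Moreover, $\mathbb E\|\hat\Sigma^{\rm thr}-\Sigma_0\|_F^2\le CR_\lambda(\Sigma_0)+4/p$. If (A1) also holds, both error bounds are at most*

$$C\min\big\{S\,\psi(\lambda^{-2})\log(\lambda^{-2}),\ S^2\lambda^2\big\}.\tag{3}$$

Taking $A=\Sigma_0$ in Theorem 1 shows that the nodewise estimator also satisfies (3) whenever $S_\lambda(\Sigma_0)\le S$. This covers the case in which the sparsity is in the covariance matrix.

Hidden variables need not cause any loss in rate.

**Theorem 3.** *Under (A0), (A1) and (A2), $\ \mathbb E\,\ell(\hat\Sigma^{\rm ex})\le CS\log(p)/n$.*

We now turn to lower bounds, beginning with graph-based estimators.

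**Proposition 4.** *Fix $\delta>0$. Let $n$ be sufficiently large and $n^{1+\delta}\le S\le p$. There is $\Sigma_0\in\mathcal F(S)$ with the following property. Suppose each node selects at most $n$ neighbors, and $\Theta'$ is supported on the diagonal and on the resulting OR graph. Then*

$$\|\Theta'-\Theta_0\|_F^2\ge cS\,\psi(n)/\sqrt{\log n}.$$

For a design with a density, the Lasso solution is almost surely unique and has at most $n$ non-zero coefficients, for all positive penalties (Tibshirani, 2013). Proposition 4 therefore applies to Gelato with any tuning parameters and any refit. By the triangle inequality, it remains valid if one adds to $\Theta'$ a matrix of rank at most $n$ and operator norm $n^{o(1)}$.

Next, define the local minimax risk

$$\mathfrak M_k(S)=\inf_{\hat\Sigma\ k\text{-local}}\ \sup_{\Sigma_0\in\mathcal F(S)}\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2 .$$

**Theorem 5.** *Fix $0<\delta<1$. Let $n$ be sufficiently large, $k\ge1$ and $p\ge(nk)^{2+\delta}$.*

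*(a) If $(nk)^{1+\delta}\le S\le p$, then $\mathfrak M_k(S)\ge cS\,\psi(nk)/\sqrt{\log(nk)}$.*

*(b) If $C\le S\le n^{1-\delta}$, then $\mathfrak M_k(S)\ge cS^2/(nk\log^2S)$.*

*The same bounds hold for $k$-local estimators of $\Theta_0$.*

Multiplying or dividing $n$ by a factor of at most $e^{\sqrt{\log n}}$ changes $\psi(n)$ only by a constant factor. Theorem 2 and Theorem 5, applied with $\delta/2$, thus give the following.

**Corollary 6.** *Let $n^{1+\delta}\le S\le p$, $p\ge n^{2+\delta}$, $k\geq 2$ and $\max(k,2\log p)\le e^{\sqrt{\log n}}$. For sufficiently large $n$,*

$$\frac{c}{\sqrt{\log n}}\ \le\ \frac{\mathfrak M_k(S)}{S\exp(-\sqrt{8\gamma\log n})}\ \le\ C\log n .$$

The table shows the rates up to logarithmic factors, for $p\geq n^{2+\delta}$ polynomial in $n$ and $k\geq2$ polylogarithmic.

| | $S\le n^{1-\delta}$ | $n^{1+\delta}\le S\le p$ |
|---|---|---|
| Nothing hidden, nodewise regression (upper bound) | $S/n$ | $S/n$ |
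| Hidden variables, exhaustive search (upper bound) | $S/n$ | $S/n$ |
| Hidden variables, best $k$-local estimator | $S^2/n$ | $S\psi(n)$ |

### 3.1 Discussion and connections to previous work

The ideal risk goes back to Donoho and Johnstone (1994), and was used in regression by Candès and Tao (2007) and Zhou (2010). The oracle inequalities in Theorem 2 follow from standard thresholding and Lasso arguments (Bickel and Levina, 2008; Bickel, Ritov and Tsybakov, 2009). We include proofs because the theorem of Zhou et al. (2011) requires a degree bound and $S_{0,n}\log p=o(n)$, and a marginal can violate both.

Guarantees for latent variable models usually rest on additional structure. Chandrasekaran, Parrilo and Willsky (2012) and Meng, Eriksson and Hero (2014) use a sparse plus low-rank decomposition, which suits a few hidden variables with diffuse effects. Choi et al. (2011) treat latent trees, and Anandkumar and Valluvan (2013) treat locally tree-like graphs with correlation decay. Such assumptions can allow recovery of the hidden structure. We estimate only the observed distribution, and need none of them.

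The closest predecessor of (1) is the Chebyshev approximation argument of Demko, Moss and Smith (1984), developed for general sparse matrices by Benzi and Razouk (2007). For maximum degree $d$, it bounds the ideal risk of each row by $C\min_r\{q^{2r}+\lambda^2(d+1)^r\}$. This bound is uninformative in the presence of large hubs or dense weak edges. Theorem 1 allows both. For (2), we store a product of sparse orthogonal matrices in the inverse of a sparse matrix. This device appears in the hardness proof of Harrow, Hassidim and Lloyd (2009). Our product is the fast Walsh–Hadamard transform.

A single hidden variable already gives sparse principal component analysis. It has a quadratic gap in sample size under the planted clique conjecture (Berthet and Rigollet, 2013) and for low-degree tests (Ding et al., 2024). Kelner et al. (2024) give low-degree evidence for a quadratic gap in graphical model selection. Theorem 5(b) is a gap of this familiar size, and we include it for comparison. The super-polynomial gap in (a) comes from many layers of hidden variables. Its proof uses the Hoeffding decomposition as in Kunisky (2024), and measures estimation error as in Schramm and Wein (2022).

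### 3.2 An outline for Theorem 1

**Splitting by degree.** We add the nodes in order of their number of strong edges. About $S/D$ nodes at most have strong degree near $D$. Adding them changes the inverse by a matrix of rank $O(S/D)$, and changes a polynomial approximation of degree $r$ by a matrix of rank $O(rS/D)$.

**Counting walks.** The approximation error has operator norm $O(q^r)$. The polynomial changes in about $(S/D)D^r$ entries. Apart from lower-order factors, this scale contributes $(S/D)(q^{2r}+\lambda^2D^r)$ to the ideal risk.

**The worst scale.** Taking $r\approx L/\log D$ gives $S\exp(-\log D-2\gamma L/\log D)$, which is largest at $\log D=\sqrt{2\gamma L}$.

**Sharpness.** A vector autoregression that applies one stage of a fast transform at each step attains both the decay $q^r$ and the spread $D^r$.

## 4. Conclusions

Essential sparsity survives marginalization and inversion only in a weak form, measured by $\psi$. This suffices for vanishing loss per edge under arbitrary hidden structure. It also determines the best low-degree rate, which is far from the rate of exhaustive search.

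Our lower bounds are unconditional for the stated classes of estimators. They are evidence, and not a proof, of hardness for all polynomial-time algorithms. We have not determined the logarithmic factors, or the local minimax risk when $S=n^{1+o(1)}$ or $p\le n^2$. Our nodewise upper bound uses the direct second stage of Section 2.1, and we make no such claim for the likelihood refit.

## Appendix A. Theoretical analysis and proofs

We first collect some standard facts. The functional $\sqrt{R_\lambda}$ is subadditive, and

$$R_\lambda(A)\le\min(\|A\|_F^2,\lambda^2\|A\|_0).$$

On symmetric matrices with spectrum in $[1/\kappa,\kappa]$, inversion is $\kappa^2$-Lipschitz in Frobenius norm. On the same set, the three terms of $\ell$ are within constant factors of each other.

For fixed symmetric $\Delta$, Bernstein's inequality for weighted sums of $\chi^2$ variables gives, with probability at least $1-2e^{-t}$,

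$$|\langle\hat S_n-\Sigma_0,\Delta\rangle|\le C\big(\|\Delta\|_F\sqrt{t/n}+\|\Delta\|_2\,t/n\big).\tag{4}$$

Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, for a Gaussian design with unit variances, with probability at least $1-Ce^{-cn}$,

$$\frac{\|Xh\|_2}{\sqrt n}\ge\frac14\|\Sigma_0^{1/2}h\|_2-9\sqrt{\frac{\log p}n}\,\|h\|_1\quad\text{for all }h\in\mathbb R^p.$$

On that event,

$$h^T\hat S_nh\ge\|h\|_2^2/(32\kappa)-41\lambda^2\|h\|_1^2\quad\text{for all }h.\tag{5}$$

## Appendix B. Bounds on essential sparsity

We prove (1). Write $S=S_\lambda(A)$ and let $V$ be the index set of $A$. Fix $H\subseteq V$ and $\nu\in\{0,1\}$. For $U\subseteq V$ define

$$F(U)=A_U^\nu\,A_{U\cap H}^+\,A_U^\nu,\qquad\text{where }A_U^0=I.$$

If $\nu=0$ and $H=V$, then $F(V)=A^{-1}$. If $\nu=1$, the Schur complement that eliminates $H$ is a principal submatrix of $A-F(V)$. We have $R_\lambda(A)=\lambda^2S$ and

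$$\lambda^2\le e^{2\gamma}\psi(\lambda^{-2}),\tag{6}$$

because $\sqrt{8\gamma L}\le L+2\gamma$. It therefore suffices to bound $R_\lambda(F(V))$.

**Strong edges.** Let $B$ retain the diagonal of $A$ and the entries with $|A_{ij}|\ge\lambda$. Let $\deg(i)$ count the off-diagonal non-zero entries in row $i$ of $B$. Then

$$\sum_i\deg(i)\le S,\qquad \|A-B\|_F^2\le\lambda^2S.$$

For $j\geq 0$ put $U_j=\{i:\deg(i)<2^j\}$. Then $|U_0^c|\le S$, and for $j\ge1$,

$$v_j:=|U_j\setminus U_{j-1}|\le2^{1-j}S.$$

The matrix $B_{U_0}$ is diagonal. The matrix $A'=A_{U_0^c}+B_{U_0}$ has spectrum in $[1/\kappa,\kappa]$, and $\|A-A'\|_F\le\lambda\sqrt S$. Replacing $A$ by $A'$ thus changes each $F(U)$ by at most $C\lambda\sqrt S$ in Frobenius norm. After the replacement, $F(U_0)$ is diagonal and $F(V)$ has at most $S^2$ non-zero off-diagonal entries. Hence

$$R_\lambda(F(U_0))\le C\lambda^2S,\qquad R_\lambda(F(V))\le C\lambda^2(S+S^2).\tag{7}$$

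This proves the second bound in (1). For the first, put $R_j=R_\lambda\big(F(U_j)-F(U_{j-1})\big)$.

**Lemma 7.** *There is $C_1\ge2$ such that, for all integers $j\ge1$ and $r\ge2$,*

$$R_j\le CS2^{-j}\min\big\{1,\ rq^{2r}+\lambda^2(C_12^j)^r\big\}.$$

*Proof.* Write $U=U_j$ and $U'=U_{j-1}$. The matrix $A_U-A_{U'}$ has rank at most $2v_j$. By the block inversion formula, $A^+_{U\cap H}-A^+_{U'\cap H}$ has rank at most $v_j$. Changing one factor at a time shows that $F(U)-F(U')$ has rank at most $5v_j$. Its operator norm is at most $2\kappa^3$, which gives the first bound.

Let $\mathsf T_{r-1}$ be the Chebyshev polynomial of degree $r-1$. Define a polynomial $P$ of degree $r-2$ by

$$1-xP(x)=\frac{\mathsf T_{r-1}(y(x))}{\mathsf T_{r-1}(y(0))},\qquad y(x)=\frac{a(\kappa+1)-2x}{a(\kappa-1)}.$$

Since $y(0)=(q+q^{-1})/2$, we have $|P(x)-1/x|\le2\kappa q^{r-1}$ on $[a,\kappa a]$. By the three-term recurrence, the absolute values of the coefficients of $P$ sum to at most $C^r$.

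For a symmetric matrix $M$, put

$$G(M,U)=M_U^\nu\,I_{U\cap H}\,P(M_{U\cap H})\,M_U^\nu .$$

Then $F(U)-F(U')=E_1+E_2+E_3$, where

$$\begin{aligned}
E_1&=[F(U)-G(A,U)]-[F(U')-G(A,U')],\\
E_2&=[G(A,U)-G(B,U)]-[G(A,U')-G(B,U')],\\
E_3&=G(B,U)-G(B,U').
\end{aligned}$$

*The term $E_1$.* Principal submatrices of $A$ have spectrum in $[a,\kappa a]$, so $\|E_1\|_2\le Cq^r$. For square matrices $M$ and $M'$,

$$M^l-M'^l=\sum_{i=0}^{l-1}M^i(M-M')M'^{\,l-1-i}.$$

The range of $P(M)-P(M')$ therefore lies in $\sum_{i<r-2}M^i\,\mathrm{range}(M-M')$, and its rank is at most $(r-2)\,\mathrm{rank}(M-M')$. It follows that $G(A,U)-G(A,U')$ has rank at most $(2r+1)v_j$. Thus $\mathrm{rank}(E_1)\le(2r+6)v_j$ and

$$\|E_1\|_F^2\le Crv_jq^{2r}.$$

*The term $E_2$.* Each row of $B_U$ has at most $2^j$ non-zero entries and Euclidean norm at most $\kappa$. Its $\ell_1$ norm is then at most $\kappa2^{j/2}$, and by symmetry $\|B_U\|_2\le\kappa2^{j/2}$. The same bound holds for $B_{U'}$, $A_U$ and $A_{U'}$.

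Each monomial of $G(M,U)$ is a product of projections and at most $r$ factors $M_U$. Changing one factor at a time gives

$$\|E_2\|_F\le2C^r\,r\,(\kappa2^{j/2})^{r-1}\lambda\sqrt S .$$

Hence $\|E_2\|_F^2\le S2^{-j}\lambda^2(C_12^j)^r$ for sufficiently large $C_1$.

*The term $E_3$.* Give the graph of $B$ a loop at every node. Each entry of $G(B,U)$ is a sum over walks of length at most $r$ that stay in $U$, with weights that do not otherwise depend on $U$. An entry of $E_3$ can therefore be non-zero only if its indices are joined by such a walk that meets $U\setminus U'$.

Pad this walk with loops to length $r$. It is determined by a node of $U\setminus U'$, the position of that node in the walk, and $r$ steps with at most $2^j$ choices each. Therefore

$$R_\lambda(E_3)\le\lambda^2(r+1)v_j2^{jr}.$$

Subadditivity of $\sqrt{R_\lambda}$ completes the proof. ∎

**Summing the scales.** Put $x_j=\log(C_12^j/q^2)$ and choose $r=\lfloor L/x_j\rfloor$. Then

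$$\lambda^2(C_12^j)^r\le q^{2r}\le q^{-2}e^{-2\gamma L/x_j}.$$

Use the second bound of Lemma 7 if $r\ge2$. Otherwise use the first, noting that $e^{-2\gamma L/x_j}\ge q^4$. With $x_*=\sqrt{2\gamma L}$, both cases give

$$R_j\le CS\Big(1+\frac L{x_j}\Big)e^{-x_j-x_*^2/x_j}=CS\,\psi(\lambda^{-2})\,w_j^2,$$

where

$$w_j=\Big(1+\frac L{x_j}\Big)^{1/2}\exp\Big\{-\frac{(x_j-x_*)^2}{2x_j}\Big\}.$$

The numbers $x_j$ exceed 1 and have spacing $\log2$. We sum $w_j$ over three ranges.

- For $x_j<x_*/2$, the sum is at most $Cx_*\sqrt L\,e^{-x_*/4}\le C$.
- For $x_*/2\le x_j\le2x_*$, we have $w_j\le CL^{1/4}e^{-(x_j-x_*)^2/(4x_*)}$. The sum is at most $CL^{1/4}(1+\sqrt{x_*})\le C\sqrt L$.
- For $x_j>2x_*$, we have $w_j\le CL^{1/4}e^{-x_j/8}$. The sum is at most $CL^{1/4}$.

Since $U_j=V$ for large $j$, these bounds together with (6) and (7) give

$$\sqrt{R_\lambda(F(V))}\le\sqrt{R_\lambda(F(U_0))}+\sum_{j\ge1}\sqrt{R_j}\le C\sqrt{SL\,\psi(\lambda^{-2})}.$$

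This proves (1). ∎

## Appendix C. A Hadamard autoregression

Let $D\ge2$ be a power of two, $r\ge1$, $s=D^r$ and $0<\alpha\le q$. Let $W_D$ be the symmetric orthogonal Walsh–Hadamard matrix, whose entries are $\pm D^{-1/2}$. On $\mathbb R^s=(\mathbb R^D)^{\otimes r}$, let $Q_l$ apply $W_D$ to the $l$th tensor factor. Then $Q_l$ is orthogonal with $D$ non-zero entries per row, and $Q_r\cdots Q_1=W_s$.

With independent $\mathcal N_s(0,I)$ vectors $Z_0,\xi_1,\ldots,\xi_r$, define

$$Z_l=\alpha Q_lZ_{l-1}+\sqrt{1-\alpha^2}\,\xi_l,\qquad l=1,\ldots,r.$$

**Lemma 8.** *The vector $(Z_0,\ldots,Z_r)$ satisfies (A0), and its graph has $rsD$ edges. With $\epsilon=\alpha^r$, the marginal $(Z_0,Z_r)$ has covariance $I+\Delta$ and precision $(I-\Delta)/(1-\epsilon^2)$, where*

$$\Delta=\epsilon\begin{pmatrix}0&W_s\\W_s&0\end{pmatrix}.$$

*Proof.* Every $Z_l$ is standard Gaussian. The rotated vectors $(Q_l\cdots Q_1)^TZ_l$ form $s$ independent stationary AR(1) sequences with parameter $\alpha$. The covariance eigenvalues thus lie in the range of the AR(1) spectral density, which is $[\frac{1-\alpha}{1+\alpha},\frac{1+\alpha}{1-\alpha}]$. The condition number is at most $(\frac{1+q}{1-q})^2=\kappa$.

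The quadratic form in the joint density is

$$\|Z_0\|_2^2+(1-\alpha^2)^{-1}\sum_{l=1}^r\|Z_l-\alpha Q_lZ_{l-1}\|_2^2.$$

Its diagonal blocks are multiples of the identity, and its non-zero off-diagonal blocks are multiples of the $Q_l$. This gives the edge count. Finally, $\mathrm{Cov}(Z_r,Z_0)=\epsilon W_s$ and $\Delta^2=\epsilon^2I$. ∎

We call $(Z_0,Z_r)$ a *block*, and regard the intermediate layers as hidden. Place at most $K$ independent blocks on disjoint subsets of $O$, and make the remaining observed variables independent standard normals. The resulting covariance matrix lies in $\mathcal F(S)$ whenever $2KrsD\le S$.

**Choice of parameters.** For $t\ge4$, take $\alpha=q$ and $r=\lceil\sqrt{\log t/(2\gamma)}\rceil$. Let $D$ be the smallest power of two with $D^r\ge t$. Then $D\le2e^{\sqrt{2\gamma\log t}}$ and $\epsilon^2\ge q^2e^{-\sqrt{2\gamma\log t}}$, so

$$t\le s\le2^rt,\qquad \frac{\epsilon^2}{rD}\ge\frac{c\,\psi(t)}{\sqrt{\log t}}.\tag{8}$$

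As $t\to\infty$, we have $\epsilon\to0$ and $rsD=t^{1+o(1)}$. If $2rsD\le S\le p$, then $K=\lfloor S/(2rsD)\rfloor$ satisfies

$$4Ks\le p,\qquad Ks\epsilon^2\ge\frac{cS\,\psi(t)}{\sqrt{\log t}}.\tag{9}$$

**Proof of (2).** Take $t=\lambda^{-2}$ and a single block. Its non-zero off-diagonal covariances have absolute value $\epsilon/\sqrt s\le\lambda$. Thus $R_\lambda(\Sigma_0)=2s\epsilon^2$, while $0<S_\lambda(\Theta)\le2rsD$. The matrix $\Sigma_0$ is a submatrix of $\Theta^{-1}$, and $|\Theta_{0,ij}|\ge|\Sigma_{0,ij}|$ for $i\ne j$. The claim follows from (8). ∎

**Proof of Proposition 4.** Take $t=4n$ and $K$ blocks as in (9). The $2s$ nodes of a block select at most $2sn\le s^2/2$ of its $s^2$ cross pairs. Each unselected pair contributes at least $2\epsilon^2/s$ to the squared error. The total is at least $Ks\epsilon^2$. Now use (9) and $\psi(4n)\ge c\psi(n)$. ∎

## Appendix D. Bounds for nodewise regressions and thresholding

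We prove Theorem 2. The population regression vector and residual variance at node $i$ are

$$\beta^i=e_i-\Theta_0e_i/\Theta_{0,ii},\qquad v_i=1/\Theta_{0,ii}=1-e_i^T\Sigma_0\beta^i\in[1/\kappa,1].$$

In particular $\|\beta^i\|_2\le\kappa$. Put $T_i=\{j:|\beta^i_j|>\mu\}$ and $\rho_i=\sum_j\min\{(\beta^i_j)^2,\mu^2\}$. Then

$$\rho_i\le\kappa^2,\qquad \sum_i\rho_i\le d_0^2R_\lambda(\Theta_0).$$

Apply (4) with $t=7\log p$ and take a union bound. With probability at least $1-p^{-3}$, inequality (5) holds and, for all $i$ and $j$,

$$|e_j^T(\hat S_n-\Sigma_0)e_i|\le C_2\lambda,\qquad |e_j^T(\hat S_n-\Sigma_0)\beta^i_{T_i}|\le C_2\lambda.\tag{10}$$

Here $C_2$ does not depend on $d_0$, and we take $d_0\ge4C_2$. We work on this event.

**Regression.** Fix $i$ and drop it from $\beta$, $T$ and $\rho$. Let $h=\hat\beta-\beta_T$. The Lasso optimality conditions give

$$h^T\hat S_nh\le h^T\hat S_n(e_i-\beta_T)+\mu(\|h_T\|_1-\|h_{T^c}\|_1).$$

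Since $h_i=0$, we have $h^T\Sigma_0(e_i-\beta_T)=h^T\Sigma_0\beta_{T^c}$. By (10),

$$h^T\hat S_nh+\frac\mu2\|h\|_1\le\kappa\|\beta_{T^c}\|_2\|h\|_2+2\mu\|h_T\|_1\le(\kappa+2)\sqrt\rho\,\|h\|_2.\tag{11}$$

In particular, $\lambda\|h\|_1\le2\kappa(\kappa+2)\|h\|_2/d_0$. For sufficiently large $d_0$, (5) then gives $h^T\hat S_nh\ge\|h\|_2^2/(64\kappa)$. Substituting in (11), we obtain

$$\|h\|_2+\lambda\|h\|_1+\|\hat\beta-\beta\|_2\le C\sqrt\rho.\tag{12}$$

**Thresholding.** By (12),

$$\mu^2\|\tilde\beta\|_0+\|\tilde\beta-\hat\beta\|_2^2=\sum_j\min(\hat\beta_j^2,\mu^2)\le C\rho .$$

Thus $\|\tilde\beta-\beta\|_2^2\le C\rho$, and summing over the nodes bounds $|\hat E_n|$.

**Residual variances.** We have

$$|\hat v_i-v_i|\le|e_i^T\Sigma_0(\hat\beta-\beta)|+|e_i^T(\hat S_n-\Sigma_0)h|+|e_i^T(\hat S_n-\Sigma_0)\beta_T|.$$

The first two terms are at most $C\sqrt\rho$ by (10) and (12). The third vanishes if $T$ is empty, and is otherwise at most $\mu\le\sqrt\rho$. Hence $\|\check\Theta-\Theta_0\|_F^2\le C\sum_i\rho_i$. Symmetrization and $\Pi$ do not increase this error, and the bound on $\ell(\hat\Sigma_n)$ follows.

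**Covariance thresholding.** On (10), each off-diagonal entry of $\hat\Sigma^{\rm thr}$ has error at most $3\min(|\Sigma_{0,ij}|,\mu/2)$. Off the event, the squared Frobenius error is at most $4p^2$. This gives the bound in expectation.

Finally, (3) follows from (6) and Theorem 1 with $A=\Theta$, since $R_\lambda(\Sigma_0)\le R_\lambda(\Theta^{-1})$ and $1/p\le C\lambda^2$. ∎

## Appendix E. Proof of Theorem 3

All candidates have spectrum in $[1/\kappa,\kappa]$, so it suffices to bound the Frobenius error of $\hat\Sigma^{\rm ex}$. If $S>p^2$, the trivial bound $\kappa^2p\le\kappa^2S/n$ on the squared error is enough. Assume that $S\le p^2$. Then

$$\log|\mathcal C|\le2S\log\{(p+S)^2(2\kappa/\lambda+1)\}\le CS\log p .$$

Define $B$ and $U_0$ as in Appendix B, with $A=\Theta$. From $(\Theta\Sigma)_{ii}=\Sigma_{ii}=1$ we get

$$(\Theta_{ii}-1)^2\le\kappa^2\sum_{j\ne i}\Theta_{ij}^2.$$

The sum of these terms over $i\in U_0$ is at most $\kappa^2\lambda^2S$. Form $M$ by rounding the entries of $(B-I)_{U_0^c}$ toward zero to multiples of $\lambda$. Then $\|M\|_0\le2S$ and $\|\Theta-I-M\|_F^2\le C\lambda^2S$. Consequently $\Sigma'=(\Pi(I+M)^{-1})_{OO}$ satisfies

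$$\|\Sigma'-\Sigma_0\|_F^2\le C\lambda^2S .$$

Hidden coordinates on which $M$ vanishes can be added or deleted without changing $\Sigma'$. Since $|U_0^c|\le S$, this shows that $\Sigma'\in\mathcal C$.

By the definition of the estimator,

$$\|\hat\Sigma^{\rm ex}-\Sigma_0\|_F^2\le\|\Sigma'-\Sigma_0\|_F^2+2\langle\hat S_n-\Sigma_0,\hat\Sigma^{\rm ex}-\Sigma'\rangle .$$

Apply (4) to the difference between each candidate and $\Sigma'$. These differences have operator norm at most $\kappa$. With probability at least $1-2e^{-t}$, we conclude that

$$\|\hat\Sigma^{\rm ex}-\Sigma_0\|_F^2\le C\{\lambda^2S+(\log|\mathcal C|+t)/n\}.$$

Integrating over $t$ completes the proof. ∎

## Appendix F. Bounds for local estimators

Use the blocks of Lemma 8. For an injection $\pi:\{1,\ldots,2s\}\to O$, let $\Delta^\pi$ be the $p\times p$ matrix obtained by placing $\Delta$ according to $\pi$.

Draw $\pi_1,\ldots,\pi_K$ uniformly, subject to having disjoint ranges. Independently, draw $m$ uniformly from $\{0,\ldots,K\}$, and set

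$$\Sigma_0=I+\sum_{b=1}^m\Delta^{\pi_b}.$$

The random number of blocks lets us remove one block and still control second moments under the same prior.

**Lemma 9.** *Suppose that $\epsilon^2\le1/2$, $nk\epsilon^2\le s$, $4Ks\le p$ and $1600s^2\le p$. Under this prior, every $k$-local estimator of $\Sigma_0$ or of $\Theta_0$ has expected squared Frobenius error at least $Ks\epsilon^2/2$.*

*Proof.* Fix $i\ne j$. Let $u=\Sigma_{0,ij}$ and let $f$ be a $k$-local statistic. Write $\mathbb E_m$ for expectation given that there are $m$ blocks. For $m\geq 1$, exchangeability gives

$$\mathbb E_m[uf]=m\,\mathbb E_m[\Delta^{\pi_m}_{ij}f].\tag{13}$$

*Removing one block.* Condition on $\pi_1,\ldots,\pi_{m-1}$ and on the columns of $X$ in their ranges. Let $J$ be the set of remaining indices, so $|J|\ge p/2$. Let $\mathbb Q$ be the law under which the columns in $J$ are independent standard Gaussian vectors. This is their conditional law when only $m-1$ blocks are present.

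Let $\Lambda_\pi$ be the likelihood ratio, relative to $\mathbb Q$, for one further block placed by $\pi$. The conditional version of $\mathbb E_m[\Delta^{\pi_m}_{ij}f]$ is $\mathbb E_{\mathbb Q}[fg]$, where

$$g=\mathbb E_\pi[\Delta^\pi_{ij}\Lambda_\pi]$$

and $\pi$ is a uniform injection into $J$. We may assume that $i,j\in J$, since otherwise $g=0$.

*The low-order part of $g$.* Let $g=\sum_{T\subseteq J}g_T$ be the orthogonal Hoeffding decomposition in $L^2(\mathbb Q)$ with respect to the columns (O'Donnell, 2014, Section 8.3). Put $g^{\le k}=\sum_{|T|\le k}g_T$. Since $f$ is $k$-local,

$$|\mathbb E_{\mathbb Q}[fg]|\le\|f\|_{\mathbb Q}\,\|g^{\le k}\|_{\mathbb Q}.\tag{14}$$

The component $\Lambda_{\pi,T}$ of $\Lambda_\pi$ vanishes unless $T$ lies in the range of $\pi$. Also, $\|\Delta^\pi_T\|_2^2\le1/2$ and $\|\Delta^\pi_T\|_F^2\le|T|^2\epsilon^2/(2s)$. For $|T|\le k$, a Gaussian integral therefore gives

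$$\|\Lambda_{\pi,T}\|_{\mathbb Q}^2\le\big\|\mathbb E_{\mathbb Q}[\Lambda_\pi\mid X_l,\,l\in T]\big\|_{\mathbb Q}^2=\det\big(I-(\Delta^\pi_T)^2\big)^{-n/2}\le e^{n\|\Delta^\pi_T\|_F^2}\le2^{|T|}.$$

Let $\pi'$ be an independent copy of $\pi$, and let $\omega$ be the size of the intersection of their ranges. Summing over the subsets of this intersection yields

$$|\langle\Lambda_\pi^{\le k},\Lambda_{\pi'}^{\le k}\rangle_{\mathbb Q}|\le3^\omega.$$

Let $\mathcal A$ be the event that both ranges contain $i$ and $j$. Then $\mathbb P(\mathcal A)\le(4s/p)^4$. Given $\mathcal A$ and $\pi$, any fixed set of $l$ other indices lies in the range of $\pi'$ with probability at most $(4s/p)^l$. Expanding $3^{\omega-2}=(1+2)^{\omega-2}$, we find

$$\mathbb E[3^\omega\mid\mathcal A]\le9(1+8s/p)^{2s}\le9e^{16s^2/p}\le25 .$$

The product $|\Delta^\pi_{ij}\Delta^{\pi'}_{ij}|$ is at most $\epsilon^2/s$ and vanishes outside $\mathcal A$. Hence

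$$\|g^{\le k}\|_{\mathbb Q}\le\zeta:=80\,\epsilon s^{3/2}/p^2.\tag{15}$$

*Averaging over the prior.* By (13)–(15) and Jensen's inequality,

$$|\mathbb E[uf]|\le\frac{K\zeta}{K+1}\sum_{m=1}^K(\mathbb E_{m-1}f^2)^{1/2}\le K\zeta\,(\mathbb Ef^2)^{1/2}.$$

Thus $\mathbb E(f-u)^2\ge\mathbb Eu^2-K^2\zeta^2$. The sum of $\mathbb Eu^2$ over $i\ne j$ is $2s\epsilon^2\,\mathbb Em=Ks\epsilon^2$. The total risk is therefore at least

$$Ks\epsilon^2\Big(1-\frac{6400Ks^2}{p^2}\Big)\ge Ks\epsilon^2\Big(1-\frac{1600s}p\Big)\ge\frac{Ks\epsilon^2}2,$$

where the last step uses $s\geq2$. Finally, $\Theta_{0,ij}=-u/(1-\epsilon^2)$, so the same bound holds for $\Theta_0$. ∎

**Proof of Theorem 5.** For (a), take $t=nk$ in (8) and (9). For large $n$ we have $2rsD\le S$, $\epsilon^2\le1/2$ and $1600s^2\le p$. Also $nk\le s$ and $4Ks\le p$. The prior is supported on $\mathcal F(S)$, and the claim follows from Lemma 9 and (9).

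For (b), fix a power of two $D$ with $\log D\ge2\gamma/\delta$. For $S\ge2D^2$, let $r\ge1$ be the largest integer with $2rD^{r+1}\le S$. Then $s=D^r$ satisfies $cS/\log S\le s\le S$. Take $K=1$ and $\epsilon^2=s/(nk)$. Since

$$\epsilon^2\le n^{-\delta}\le s^{-\delta}\le q^{2r},$$

the choice $\alpha=\epsilon^{1/r}$ is admissible in Lemma 8. The hypotheses of Lemma 9 hold for large $n$, and it gives the lower bound $s^2/(2nk)\geq cS^2/(nk\log^2S)$. ∎
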